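# Sequential Exchange Monte Carlo in High Dimensions: The Price of Not Tuning Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo samplers (SMCS) require a choice of the number of MCMC steps per temperature. Sequential exchange Monte Carlo (SEMC), proposed by Nabika, Nagata, Katakami, Mizumaki and Okada, avoids this choice by alternating one Metropolis step with one exchange. We ask what this convenience costs as the dimension $d$ grows. For a class of discrete models that includes multimodal ones, we prove that the necessary and sufficient number of samples is $\exp(\Theta(\log^2 d))$. With fewer samples, the population never leaves the energy range of the prior. For orthogonal sparse regression with equal effect sizes, the threshold is
$$\log N=\frac{(1+o(1))\log^2 d}{4\,\Phi^{-1}(J/2)^2},$$
where $J$ is the exchange rate and $\Phi$ is the standard normal distribution function. SMCS with a fixed number of steps needs exponentially many samples on the same models. The exchange thus reduces the price of not tuning from exponential to quasi-polynomial, and no further.

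## 1 Introduction

Bayesian variable selection requires samples from a posterior on $\{0,1\}^d$ and an estimate of its free energy. Tempering methods obtain both by passing through a ladder of distributions between the prior and the posterior. Their accuracy depends on how much local exploration takes place at each temperature.

In SMCS [2] and its waste-free version [3], the user fixes this amount. Polynomial guarantees are known when the moves are long enough or the ladder is fine enough [4, 5]. For example, Le Fay, Chopin and Vihola [6, Theorem 3.5] show that waste-free SMC estimates the free energy to constant accuracy with $O(L^3/\mathrm{gap})$ moves. Here the $L$ successive $\chi^2$-divergences are at most one, and the chain length is chosen from the spectral gap.

In SEMC [1], one chain runs at each temperature and swaps its state with stored samples from the preceding temperature. Nabika et al. found that it works well with a single Metropolis step per exchange, and that it outperforms one-step SMCS in sparse regression. They also found that it loses accuracy when the Metropolis kernel is slow. Their convergence theorem concerns a fixed problem. So do the central limit theorems for two related methods, the equi-energy sampler [7, 8] and sequential MCMC [9].

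This study asks whether the exchange really replaces the tuning. How many samples does untuned SEMC need when each local move changes only one of $d$ coordinates?

The answer is $d^{\Theta(\log d)}$, and for a basic regression model we find the constant in the exponent. The results hold at finite sample size and account for the fact that exchanges overwrite the stored samples. To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound was known in this regime. The closest precedent for the form of the result is the sample-size threshold for importance sampling due to Chatterjee and Diaconis [10].

Section 2 describes the algorithms, and Section 3 states the general theorem. Section 4 gives examples, the sharp threshold and the comparison with SMCS. Sections 5 and 6 contain the discussion and conclusion. The proofs are in the appendices.

## 2 Background

### 2.1 Bayesian Inference

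Let $\pi_0$ be a prior on a finite set. Let $E$ be the negative log-likelihood, which we call the energy. Put
$$z(\beta)=\pi_0(e^{-\beta E}),\qquad P_\beta=e^{-\beta E}\pi_0/z(\beta),\qquad F=-\log z(1).$$
The posterior is $P_1$, and $F$ is the free energy. Given deterministic inverse temperatures $0=\beta_0<\dots<\beta_L=1$, write
$$\pi_l=P_{\beta_l},\qquad \Delta_l=\beta_l-\beta_{l-1},\qquad w_l=\pi_l/\pi_{l-1}.$$
Let $K_l$ be a $\pi_l$-reversible Markov kernel.

### 2.2 Sequential Exchange Monte Carlo

Level $0$ consists of $N$ independent draws from $\pi_0$. Level $l\ge1$ proceeds as follows.

1. The samples of level $l-1$ form the *pool*. The *walker* $X_1$ is a copy of a pool member, chosen with probability proportional to $w_l$.
2. For $t=1,\dots,N$, draw $X_t'\sim K_l(X_t,\cdot)$ and choose $Y_t$ uniformly from the pool. With probability
$$\alpha(X_t',Y_t)=1\wedge\frac{w_l(Y_t)}{w_l(X_t')},$$
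set $X_{t+1}=Y_t$ and put $X_t'$ in its place in the pool. Otherwise set $X_{t+1}=X_t'$.
3. The samples of level $l$ are $X_1,\dots,X_N$.

Let $\eta_l$ be the empirical measure of the samples of level $l$, as first recorded. The free energy is estimated by
$$\hat F=-\sum_{l=1}^L\log\eta_{l-1}(e^{-\Delta_lE}).$$

### 2.3 Sequential Monte Carlo Samplers

SMCS resamples level $l-1$ with weights $w_l$ and applies $n$ steps of $K_l$ to each selected sample. The waste-free version also keeps the intermediate states. Both use the same formula for $\hat F$.

## 3 Sample Size of Sequential Exchange Monte Carlo

We consider problems indexed by $d\to\infty$. The constant $C_0\ge1$ below does not depend on $d$.

### 3.1 Energy and Inverse Temperatures

**(A1)** A step of $K_l$ changes $E$ by at most $C_0$. Moreover, $\max E-\min E\le C_0d$ and $\min\pi_0\ge e^{-C_0d}$.

**(A2)** For $-1/C_0\le\beta\le1+1/C_0$, we have $d/C_0\le\operatorname{Var}_{P_\beta}E\le C_0d$. The ladder satisfies $\Delta_l\le C_0/\sqrt d$ for all $l$, and $\Delta_l\ge1/(C_0\sqrt d)$ for $l<L$.

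A constant exchange rate produces spacings of this order when the energy is approximately Gaussian. The last spacing may be shorter because $\beta$ is capped at one.

### 3.2 MCMC Kernel

Write $\mathcal E_l(f)=\pi_l(f\,(I-K_l)f)$ and $\operatorname{Ent}_\pi(g)=\pi(g\log g)-\pi(g)\log\pi(g)$.

**(A3)** There is $0\le D\le C_0\log^2d$ such that, for all $l$ and $f$,
$$\operatorname{Ent}_{\pi_l}(f^2)\le C_0d\,\mathcal E_l(f)+D\,\pi_l(f^2).$$

For $D=0$ this is the logarithmic Sobolev inequality on the natural time scale of single-coordinate updates. The defect $D$ allows well-separated modes. No spectral gap is assumed.

### 3.3 Main Theorem

We call SEMC *accurate* if, for every deterministic sequence of functions with $|f|\le1$,
$$\Pr\left(|\hat F-F|+|\eta_L(f)-\pi_L(f)|\le1/d\right)\to1.$$
We call it *frozen* if, for some constant $C$ and with probability tending to one, every sample of every level satisfies $|E-\pi_0(E)|\le Cd^{9/10}$.

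A frozen run has $\hat F=\pi_0(E)+O(d^{9/10})$. By (A2), however,
$$F\le\pi_0(E)-\frac d{2C_0},\qquad \pi_L(E)\le\pi_0(E)-\frac d{C_0}.\tag{1}$$
Both its free energy and its posterior mean energy are therefore wrong by order $d$.

**Theorem 3.1.** *Assume (A1)–(A3). There are constants $c,C>0$, depending only on $C_0$, such that SEMC is frozen if $\log N\le c\log^2d$ and accurate if $\log N\ge C\log^2d$. The first assertion does not use (A3).*

**Sketch of proof.** The scale comes from a heuristic. A sample whose energy lies $z$ standard deviations below the mean has weight about $e^{\delta z}$, where $\delta$ is the ladder spacing times that standard deviation. The walker holds this sample for about that many steps. The best of $N$ samples has $z\approx\sqrt{2\log N}$, and moving the energy by one standard deviation takes about $d$ steps. The population can thus follow the ladder when $e^{\delta\sqrt{2\log N}}$ exceeds $d$. This resembles the cutoff argument for travelling fronts in finite populations [11].

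For the upper bound, we study the positive operator $T_l$ that counts the descendants of one sample in an ideal population. Products of these operators have norm $e^{O(\log^2d)}$. Errors in the population also perturb the exchange probabilities. An exact identity shows that this feedback is $O(d^{-1/2})$ per level, so it contributes a bounded factor overall.

For the lower bound, we show that the population collects around its best members. No sample is then held for long, and this state renews itself until the last level.

The full proof is in Appendices A–E.

## 4 Examples

In this section the prior is uniform on $\{0,1\}^d$, and $K_l$ is the Metropolis kernel that proposes to flip one uniformly chosen coordinate. This is the kernel used for sparse regression in [1].

### 4.1 Sampling from a Multimodal Distribution

Let
$$E(x)=E_0(x_1,\dots,x_k)+\sum_{i>k}h_ix_i,\qquad k\le\log^2d.$$
Suppose that a flip changes $E$ by $O(1)$ and that $\sum h_i^2$ is of order $d$. The function $E_0$ is otherwise arbitrary. For example, $E_0=-|\sum_{i\le k}(2x_i-1)|$ gives two modes separated by a barrier of order $k$.

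Assumption (A1) and the variance bounds are immediate. For (A3), tensorize entropy over the first block and the remaining coordinates [13]. Each remaining coordinate satisfies a two-point logarithmic Sobolev inequality with a bounded constant. Every configuration of the block has probability $e^{-O(k)}$, so the block contributes $O(k)\,\pi_l(f^2)$. Hence $D=O(k)$, and Theorem 3.1 applies.

### 4.2 Sparse Linear Regression

With an orthogonal design, white Gaussian noise and independent Gaussian coefficients, the marginal likelihood factorizes over the variables. Thus $E(x)=\mathrm{const}+\sum_ih_ix_i$, where $-h_i$ is the log Bayes factor of variable $i$. For bounded $h_i$ with $\sum h_i^2$ of order $d$, this is the case $k=0$ above.

Now suppose that $|h_i|=h$ for a fixed $h>0$. Let the ladder satisfy (A2), and let
$$\Delta_l\sqrt{\operatorname{Var}_{\pi_{l-1}}E}\to\delta\in(0,\infty)\quad\text{uniformly in }l<L.$$
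By the central limit theorem, the equilibrium exchange rate tends to $J=2\Phi(-\delta/\sqrt2)$, as in parallel tempering [12].

**Theorem 4.1.** *In this model, fix $\varepsilon\in(0,1)$ and put*
$$\log N_*=\frac{\log^2d}{2\delta^2}=\frac{\log^2d}{4\,\Phi^{-1}(J/2)^2}.$$
*If $N\le N_*^{1-\varepsilon}$, SEMC is frozen. If $N\ge N_*^{1+\varepsilon}$, SEMC is accurate, with the test function $f$ taken to be a function of $E$.*

The threshold does not depend on $h$. The proof is completed in Appendix E.

### 4.3 Comparison with SMCS

Assume (A1) and (A2). Consider standard or waste-free SMCS with $n=o(\sqrt d)$ and $\log N=o(d)$. By Lemma A.1, with probability tending to one, all initial energies lie within $C\sqrt{d\log(dN)}=o(d)$ of $\pi_0(E)$. Every later sample is at most $nL=o(d)$ moves from an initial one. By (1), the error in $\hat F$ is of order $d$.

For the model of Section 4.2, the total numbers of local moves compare as follows.

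| Method | Number of moves |
|---|---|
| SMCS with any fixed $n$ | $e^{\Omega(d)}$ |
| SEMC with one move per exchange | $\exp\big((1+o(1))\log^2d/(2\delta^2)\big)$ |
| Waste-free SMC with lazy kernels, tuned as in [6] | polynomial in $d$ |

## 5 Discussion

The exchange allocates local moves according to importance weight. Resampling gives a sample of weight $w$ about $w$ short trajectories. The exchange gives it about $w$ moves along one trajectory. For the rare samples at the front of the population, this trajectory is long enough to reach lower energies.

The same mechanism limits the method, because it needs samples of weight close to $d$, and these are superpolynomially rare. This agrees qualitatively with the loss of accuracy for slow kernels reported in [1].

Theorem 4.1 also shows that the exchange rate remains an important parameter. The coefficient of $\log^2d$ is about $0.55$ at $J=0.5$ and about $0.092$ at $J=0.1$. These values are asymptotic, and lower-order terms may be substantial at moderate $d$.

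## 6 Conclusion and Future Work

Untuned SEMC needs quasi-polynomially many samples under (A1)–(A3), and that many suffice. Our analysis covers finite state spaces, one walker per level and deterministic ladders. It does not cover ladders or step sizes adapted during the run. These extensions remain open, as does the sharp constant for unequal effect sizes.

## Appendix A. Preliminaries

Throughout, $d$ is large. The constants $c,C>0$ may change from line to line. They depend only on $C_0$ and on any fixed exponents. Within level $l$, we write $\mu=\pi_{l-1}$ and $\pi=\pi_l$, and drop the index $l$. Functions also denote multiplication operators.

Define
$$\mathsf a(s)=\mu(w\wedge s),\qquad a=\mathsf a(w),\qquad b=a/w,\qquad m=a\mu=b\pi.$$
Then $a(y)=\sum_x\pi(x)\alpha(x,y)$ is the ideal probability that a proposed state enters the walker. Likewise, $b(x)=\sum_y\mu(y)\alpha(x,y)$ is the ideal probability that the walker's state leaves.

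**Lemma A.1.** *For all real $q$, $\mu(w^q)+\pi(w^q)\le Ce^{Cq^2}$. Consequently, $(\mu+\pi)(|\log w|>r)\le Ce^{-cr^2}$ and $c(1\wedge s)\le\mathsf a(s)\le1\wedge s$. Also, $\log w=-\Delta(E-\mu(E))+O(1)$.*

*Proof.* With $\psi=\log z$ and $\beta=\beta_{l-1}$,
$$\log\mu(w^q)=\psi(\beta+q\Delta)-\psi(\beta)-q[\psi(\beta+\Delta)-\psi(\beta)].$$
For $|q|\le c\sqrt d$, this is at most $C(1+q^2)$ by (A2). For larger $|q|$, use $|\log w|\le C\sqrt d$. Since $\pi(w^q)=\mu(w^{q+1})$, the first claim follows, and Chernoff's bound gives the tails. The lower bound on $\mathsf a$ uses $w\wedge s\ge(1\wedge w)(1\wedge s)$. The last claim is Taylor's formula for $\psi$. ∎

Put
$$G=\sum_{j\ge0}(K(1-b))^j,\qquad M=GKb,\qquad R_\lambda=I+\lambda a(M-I)\quad(0\le\lambda\le1).$$
From $G^{-1}=I-K+Kb$ we obtain
$$M1=1,\qquad mG=\pi,\qquad mM=m,\qquad G(I-K)=I-M.$$
In particular, $R_\lambda$ is a Markov kernel preserving $\mu$. It describes the effect of overwriting the pool.

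Given $\lambda_1,\dots,\lambda_n\ge0$ with sum one, set
$$\bar R=\sum_{i=1}^n\lambda_iR_{\lambda_1}\cdots R_{\lambda_{i-1}},\qquad T=\bar R\,aG.$$
The operator $T$ is positive and satisfies $\mu T=\pi$. It is therefore a contraction from $L^1(\pi)$ to $L^1(\mu)$. All bounds on $T$ below are uniform in $n$ and the $\lambda_i$. We also use
$$\mu(|ag|^q)\le\pi\big(\min(w^{-1},w^{q-1})\,|g|^q\big),\qquad q\ge1.\tag{2}$$

**Lemma A.2.** *Under (A1)–(A3), $\|G\|_{L^q(\pi)}\le C_q(d+e^{C\sqrt D})$ for $1<q<\infty$, and $\|G\|_{L^1(\pi)}\le d^C$.*

*Proof.* The operator $\sqrt{1-b}\,K\sqrt{1-b}$ is self-adjoint with nonnegative entries. Its norm is thus an eigenvalue $1-\rho$, with a unit eigenvector $\phi$. Put $u=\sqrt{1-b}\,\phi$. Then
$$\rho=\mathcal E(u)+\pi(b\phi^2),\qquad \pi(u^2)\ge1-\rho.$$
Let $t=2(D+1)$. Choose $B=\{\log w>C\sqrt t\}$ with $\pi(B)\le e^{-t}$. The entropy inequality and (A3) give
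$$t\,\pi(u^21_B)\le\operatorname{Ent}_\pi(u^2)+\pi(u^2)\log\pi(e^{t1_B})\le C_0d\rho+(D+1)\pi(u^2).$$
Outside $B$ we have $b\ge ce^{-C\sqrt D}$, so $\pi(u^21_{B^c})\le Ce^{C\sqrt D}\rho$. Together these give $1/\rho\le C(d+e^{C\sqrt D})$.

For $j\ge1$, the operator $(K(1-b))^j$ has norm at most $(1-\rho)^{j-1}$ on $L^2$, and at most one on $L^1$ and $L^\infty$. Riesz–Thorin interpolation gives the first claim. Since $\min\pi\ge e^{-Cd}$, its $L^1$ norm is also at most $e^{Cd}(1-\rho)^{j-1}$. Summing gives $\|G\|_{L^1}\le Cd/\rho\le d^C$. ∎

The next lemma uses the forward–backward argument from Peyre's proof of the Carne–Varopoulos bound [14].

**Lemma A.3.** *Let $\tilde E=(E+KE)/2$. For all real $\theta$,*
$$\|e^{\theta\tilde E}Ke^{-\theta\tilde E}\|_{L^2(\pi)}\le e^{C_0^2\theta^2/2}.$$
*Hence a stationary $K$-chain $(Z_j)$ satisfies $\Pr(|E(Z_j)-E(Z_0)|>r+C_0)\le2e^{-r^2/(2C_0^2j)}$.*

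*Proof.* We have
$$2(\tilde E(x)-\tilde E(y))=[E(x)-KE(y)]-[E(y)-KE(x)].$$
Apply Cauchy–Schwarz to $\sum\pi(x)K(x,y)g(x)f(y)e^{\theta(\tilde E(x)-\tilde E(y))}$, pairing the second bracket with $g$ and the first with $f$. Given $x$, the second bracket is centered and has range at most $2C_0$. By reversibility, the same holds for the first bracket given $y$. Hoeffding's lemma gives the norm bound. For the tail bound, test the $j$-th power of the operator on constants, optimize $\theta$, and use $|\tilde E-E|\le C_0/2$. ∎

The following lemma solves the Poisson equation of the independence sampler, whose explicit solvability goes back to Liu [15].

**Lemma A.4.** *For $m(g)=0$, define*
$$\mathcal Jg(x)=\int_1^{w(x)}\frac{m(g1_{w>s})}{\mathsf a(s)^2}\,ds,\qquad u=g+\mathcal Jg.$$
*Then*
$$\sum_y\mu(y)\,(w(x)\wedge w(y))\,(u(x)-u(y))=a(x)g(x).\tag{3}$$
*Moreover,*
$$|\mathcal Jg|\le C\,m(|g|)(w+w^{-1}),\qquad |(I-K)\mathcal Jg|\le Cd^{-1/2}m(|g|)(w+w^{-1}).\tag{4}$$

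*Proof.* Write $\mathcal Jg=j(w)$. For (3), it suffices to show that $V(s)=\mathsf a(s)j(s)-\mu((w\wedge s)u)$ vanishes. Away from the values of $w$,
$$V'(s)=\mu(w>s)\,j(s)+\frac{m(g1_{w>s})}{\mathsf a(s)}-\mu(u1_{w>s}).$$
Since $\mathsf a'(s)=\mu(w>s)$, we have $V''=0$ there. At a value $s$ of $w$, the jump of $V'$ is $\mu((u-g-j(s))1_{w=s})=0$. Also, $V'=0$ for large $s$. Thus $V$ is constant. Because $m(g)=0$, the function $j$ is constant near zero, so $V(0+)=0$.

For (4), use $\mathsf a(s)^{-2}\le C(1+s^{-2})$ and the fact that one move changes $\log w$ by at most $Cd^{-1/2}$. ∎

## Appendix B. Stability of the Ideal Population

Let $1<p\le2$, $\gamma=1-1/p$ and $A,H\ge1$. We say that the ladder is *$(p,A,H)$-stable* if, for all $k\le l$ and all $f$,
$$\|T_k\cdots T_lf\|_{L^p(\pi_{k-1})}\le A\left(\|f\|_{L^p(\pi_l)}+H^\gamma\|f\|_{L^1(\pi_l)}\right).$$
By (2) and Lemma A.2, the last level costs at most a factor $d^C$ in $A$. In both proofs below we may therefore assume $l<L$. By positivity we may also assume $f\ge0$.

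**Lemma B.1.** *Under (A1)–(A3), the ladder is $(2,e^{C\log^2d},1)$-stable.*

*Proof.* Let $\Gamma$ denote any quantity of the form $e^{C\log^2d}$. We first measure functions at a slightly higher temperature. Put
$$\theta=\frac{3C_0^2\log d}{\sqrt d},\qquad [f]_l=\|f\|_{L^2(P_{\beta_l-\theta})},\qquad \tilde\pi=\frac{e^{\theta\tilde E}\pi}{\pi(e^{\theta E})},\qquad \tilde\mu=\tilde\pi/w.$$
Since $\psi''\ge d/C_0$, we have $\pi(e^{\theta E})/\mu(e^{\theta E})\le e^{-\theta\Delta d/C_0}\le d^{-3}$. Hence
$$\tfrac12P_{\beta_l-\theta}\le\tilde\pi\le2P_{\beta_l-\theta},\qquad P_{\beta_{l-1}-\theta}\le2d^{-3}\tilde\mu.\tag{5}$$
In this proof, $\|\cdot\|_\kappa$ is the norm, or the operator norm, of $L^2(\kappa)$.

*Step 1: one move.* For a set $B$, let $K^B=1_BK1_B$. If $u$ is supported on $B$, Jensen's inequality gives $\operatorname{Ent}_\pi(u^2)\ge\pi(u^2)\log(1/\pi(B))$. As in the theory of spectral profiles [16], (A3) then yields
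$$\|K^B\|_\pi\le\exp\left(-\frac{\log(1/\pi(B))-D}{C_0d}\right).$$
The entries of $e^{\theta\tilde E/2}K^Be^{-\theta\tilde E/2}$ are the geometric means of those of $K^B$ and $e^{\theta\tilde E}Ke^{-\theta\tilde E}$. By Cauchy–Schwarz and Lemma A.3,
$$\|K^B\|_{\tilde\pi}\le\|K^B\|_\pi^{1/2}e^{C_0^2\theta^2/4}.$$
For a suitable $\Gamma$, this is at most $1-1/d$ whenever $\pi(B)\le2/\Gamma$.

Given $u\ge0$, take $B=\{u\vee Ku>\Gamma\pi(u)\}$. Then $\pi(B)\le2/\Gamma$ and $Ku\le K^Bu+\Gamma\pi(u)$. Therefore
$$\|Ku\|_{\tilde\pi}\le(1-1/d)\|u\|_{\tilde\pi}+\Gamma\pi(u).\tag{6}$$
By convexity, this also gives $\|Ku\|_{\tilde\pi}^2\le\|u\|_{\tilde\pi}^2+\Gamma\pi(u)^2$.

*Step 2: one level.* Apply (6) to $Gf=f+K(1-b)Gf$. With Lemma A.2 and $a^2\le w$, we obtain
$$\|aGf\|_{\tilde\mu}\le\|Gf\|_{\tilde\pi}\le d\|f\|_{\tilde\pi}+\Gamma\pi(f).\tag{7}$$
For $h\ge0$, we have $Mh=Ku$ with $u=(1-b)Mh+bh$. Here $\pi(u)=\pi(Mh)\le d^C\mu(h)$ and $u^2\le(1-b)(Mh)^2+bh^2$. The squared form of (6) and the identity $b\tilde\pi=a\tilde\mu$ give
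$$\tilde\mu(a(Mh)^2)\le\tilde\mu(ah^2)+\Gamma\mu(h)^2.$$
By convexity, $\|R_\lambda h\|_{\tilde\mu}^2\le\|h\|_{\tilde\mu}^2+\lambda\Gamma\mu(h)^2$. Since the $\lambda_i$ sum to one,
$$\|\bar Rh\|_{\tilde\mu}\le\|h\|_{\tilde\mu}+\Gamma\mu(h).\tag{8}$$
Combining (5), (7) and (8) gives
$$[T_lf]_{l-1}\le\tfrac12[f]_l+\Gamma\pi_l(f).\tag{9}$$

*Step 3: the original norms.* Let $B=\{|\log w|\le C\log d\}$. Split $T=T'+T''$, where $T'=\bar R1_BaG$. By (2) and Lemma A.2, we can choose $C$ so that $T'':L^2(\pi)\to L^2(\mu)$ has norm at most $1/2$.

Within a factor of two, $\tilde\mu/\mu$ equals $w^{-t}/\pi(w^{-t})$, where $t=\theta/\Delta=O(\log d)$. By Lemma A.1, $\Gamma^{-1}\le\tilde\mu/\mu\le\Gamma$ on $B$.

Let $i<j$ and $\|f\|_{\pi_j}\le1$. The comparison on $B$, with (2), Lemma A.2, (8) and (5), gives $[T_j'f]_{j-1}\le\Gamma$. Iterating (9) gives $[T_{i+1}\cdots T_{j-1}T_j'f]_i\le\Gamma$. Now use (7), the comparison on $B$, and the contractivity of $\bar R$ on $L^2(\mu)$. We obtain
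$$\|T_i'T_{i+1}\cdots T_{j-1}T_j'f\|_{\pi_{i-1}}\le\Gamma.$$
A single factor $T'_i$ also has norm at most $\Gamma$. Finally, expand $T_k\cdots T_l$ according to the first and last factors of type $T'$. All factors outside them have norm at most $1/2$, so the sum has norm at most $1+4\Gamma$. ∎

**Lemma B.2.** *Assume (A1)–(A3) with $D=0$, and fix $1<p\le2$. Suppose that $\pi_{l-1}(y)\ge1/H$ whenever $l<L$ and $|\log w_l(y)|\le p^2\log d$. Then the ladder is $(p,d^C,H)$-stable.*

*Proof.* We bound $1_BaG:L^p(\pi)\to L^p(\mu)$ on three sets, using (2) and $\|G\|_{L^q}\le C_qd$.

- On $B=\{w>d^{p^2}\}$, the norm is at most $Cd^{1-p}$.
- On $B=\{w<d^{-p^2}\}$, the norm is at most $Cd^{1-p}$ for the exponent $1/\gamma\ge p$, and at most one for the exponent $1$. By interpolation, it is $o(1)$ for the exponent $p$.
- On the remaining set $B$, every function satisfies $|g|\le H\mu(|g|)$. Hence $\|1_Bg\|_{L^p(\mu)}\le H^\gamma\mu(|g|)$.

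Thus $\|Tf\|_{L^p}\le\frac12\|f\|_{L^p}+H^\gamma\|f\|_{L^1}$. Iteration completes the proof. ∎

## Appendix C. From Stability to Accuracy

**Proposition C.1.** *Assume (A1)–(A3) and $(p,A,H)$-stability. There is $C_1=C_1(C_0,p)$ such that SEMC is accurate whenever*
$$N\ge H\left(Ad\,e^{\sqrt{\log N}}\right)^{C_1}.$$

### C.1 Blocks and Stopping

Put $\Lambda_0=de^{\sqrt{\log N}}$ and
$$\epsilon_0=(A\Lambda_0)^{-C_2},\qquad n=\lceil(A\Lambda_0)^{C_3}\rceil.$$
We choose $C_2$, then $C_3$, then $C_1$ sufficiently large. In particular, $n(H/N)^\gamma\le1/n\le\epsilon_0$. The symbol $\Lambda$ denotes any power $\Lambda_0^C$ whose exponent is independent of $C_1,C_2,C_3$.

Divide the steps of each level into consecutive blocks $I_1,\dots,I_n$, with $\lambda_i=|I_i|/N\in[1/(2n),2/n]$. Let $\nu_t$ be the empirical measure of the pool before step $t$, and let $\nu^i$ be its value at the start of block $i$. Let $\eta^i$ and $\xi^i$ be the averages of $\delta_{X_t}$ and $\delta_{X_t'}$ over that block.

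Choose $r=C\sqrt{\log N}$ so that the complement of $\mathcal W^\circ=\{|\log w|\le r-1\}$ has $(\mu+\pi)$-mass at most $N^{-2}$. Let $\mathcal W=\{|\log w|\le r\}$. On $\mathcal W$, the measures $\mu$, $\pi$ and $m$ agree within a factor $\Lambda$. With $\chi_s=1_{\mathcal W}1_{w>s}$,
$$\alpha(x,y)=\int_0^{e^r}\frac{\chi_s(x)}{w(x)}\chi_s(y)\,ds\qquad(x,y\in\mathcal W).\tag{10}$$

For the analysis, stop the algorithm permanently when one of the following checks fails.

1. At the start of a level, the pool lies in $\mathcal W^\circ$.
2. Before step $t$, $X_t\in\mathcal W^\circ$.
3. Before block $i$, $\int_0^{e^r}|(\nu^i-\mu)(\chi_s)|\,ds\le\epsilon_0^{1/\gamma}$.
4. After block $i$, $\int_0^{e^r}|(\xi^i-\pi)(\chi_s/w)|\,ds\le\epsilon_0^{1/\gamma}$.

All states involved in executed steps lie in $\mathcal W$. Let $\Omega_i^-$ be the event that block $i$ is executed in full, and let $\Omega_i$ be the event that it also passes check 4. The event $\Omega_0$ is the event $\Omega_n$ of the preceding level, or the sure event at level one.

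Define the mean exchange flux
$$\Psi(\xi,\nu)(u)=\sum_{x,y}\xi(x)\nu(y)\alpha(x,y)(u(y)-u(x)).$$
For $t\in I_i$, we have $|\nu_t-\nu^i|\le\lambda_i(\xi^i+\eta^i)$ as measures. Therefore
$$\Big|\frac1{|I_i|}\sum_{t\in I_i}\Psi(\delta_{X_t'},\nu_t)(u)-\Psi(\xi^i,\nu^i)(u)\Big|\le\frac6n(\xi^i+\eta^i)(|u|).\tag{11}$$

### C.2 First Moments

Let $\tau$ be the number of executed steps of the level, and put
$$\omega=1_{\tau\ge1}\nu_1+\frac1N\sum_{t\le\tau}(\delta_{X_t}+\delta_{X_t'}).$$
Then $\nu_t\le\omega$ for $t\le\tau$, and $N^{-1}\sum_{t\le\tau}\delta_{X_{t+1}}\le2\omega$.

**Lemma C.2.** *At every level, $\mathbb E\,N^{-1}\sum_{t\le\tau}\delta_{X_t}\le2\pi$ and $\mathbb E\,\omega\le\Lambda m$.*

*Proof.* Let $Q_l$ be the least constant that can replace $2$, and put $Q_0=1$. Whether step $t$ is executed is known before $X_t'$ is drawn. Since $\pi K=\pi$, it follows that $\mathbb E\omega\le\Lambda(Q_{l-1}+Q_l)m$.

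Fix $f\ge0$. Starting from $h_n=0$, define
$$g_i=Gf+Mh_i,\qquad \varphi_i=g_i-h_i,\qquad h_{i-1}=h_i+\lambda_ia\varphi_i.$$
Then $g_i,h_i\ge0$, $h_0=Tf$ and $f+Kg_i-g_i=K(b\varphi_i)$.

We have $h_i\le\bar h:=e^{aM}aGf$ and $\mu(\bar h)\le e\,\pi(f)$. Thus $\bar\varphi=(I+M)(Gf+M\bar h+\bar h)$ satisfies
$$g_i,\ |\varphi_i|\le\bar\varphi,\qquad |g_i-g_{i-1}|\le\lambda_i\bar\varphi,\qquad m(\bar\varphi)\le C\pi(f).$$
Consider
$$U_t^i=\frac1N\sum_{t'<t}f(X_{t'})+\frac1Ng_i(X_t)+\nu_t(h_i).$$
At the first executed step of block $i$, change the superscript from $i-1$ to $i$. This adds $-\lambda_i\nu^i(a\varphi_i)$, together with a walker term. The walker terms total at most $2\omega(\bar\varphi)/n$. A step within the block gives
$$N(U_{t+1}^i-U_t^i)=f(X_t)+g_i(X_t')-g_i(X_t)+\varphi_i(X_{t+1})-\varphi_i(X_t').$$
Up to martingale differences, the right side equals $(b\varphi_i)(X_t')+\Psi(\delta_{X_t'},\nu_t)(\varphi_i)$.

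Write $a_\xi(y)=\sum_x\xi(x)\alpha(x,y)$ and $b_\nu(x)=\sum_y\nu(y)\alpha(x,y)$. Apart from the walker term and the error in (11), a full block has total drift
$$\lambda_i\left[\nu^i((a_{\xi^i}-a)\varphi_i)-\xi^i((b_{\nu^i}-b)\varphi_i)\right].$$
If checks 3 and 4 pass, (10) bounds both differences by $\Lambda\epsilon_0$ on $\mathcal W$. These blocks, including their errors from (11), contribute at most $\Lambda\epsilon_0\,\omega(\bar\varphi)$ in total.

At most one started block is incomplete or fails check 4. Its terms that integrate $\varphi_i$ over the pool total at most $4\omega(\bar\varphi)/n$. Its other terms are $N^{-1}((b-b_{\nu_t})\varphi_i)(X_t')$. Check 3 has passed, and the pool changes by $O(1/n)$ in total variation during a block. These terms therefore total at most $\Lambda\epsilon_0\,\omega(\bar\varphi)$.

Initially, $\mathbb E[1_{\tau\ge1}\nu_1(Tf)]\le Q_{l-1}\pi(f)$. On $\{\tau\ge1\}$, the conditional law of $X_1$ is at most $\Lambda\nu_1$. The final value of $U$ is at least $N^{-1}\sum_{t\le\tau}f(X_t)$. Taking expectations gives
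$$Q_l\le Q_{l-1}+\Lambda\epsilon_0(Q_{l-1}+Q_l).$$
Since $L\le C\sqrt d$, all $Q_l$ are at most $2$ when $C_2$ is large. ∎

### C.3 Linearization

Write $\|\cdot\|$ for the $L^p$ norm of a random variable. For a measure $\kappa$, put
$$|f|_\kappa=\|f\|_{L^1(\kappa)}+H^{-\gamma}\|f\|_{L^p(\kappa)}.$$
Let $\zeta^i=\nu^i-\mu$ and $v^i=\eta^i-\pi$. Taking suprema over all levels and blocks as well, define the finite quantities
$$\mathcal P=\sup_{|f|_\mu\le1}\|\zeta^i(f)1_{\Omega_{i-1}}\|,\qquad \mathcal V=\sup_{|f|_\pi\le1}\|v^i(f)1_{\Omega_i^-}\|.$$
The realized flux $\phi^i=|I_i|^{-1}\sum_{t\in I_i}(\delta_{X_{t+1}}-\delta_{X_t'})$ satisfies $\zeta^{i+1}=\zeta^i-\lambda_i\phi^i$.

**Lemma C.3.** *For every function $u$,*
$$\phi^i(u)=v^i((I-K)u)+\rho_1=\Psi(\eta^iK,\mu)(u)+\Psi(\pi,\nu^i)(u)+\rho_2,$$
*where $\|\rho_j1_{\Omega_i}\|\le\Lambda(n^{-1}+\epsilon_0\mathcal V+\epsilon_0\mathcal P)|u|_m$. On $\Omega_i^-$, the same bound holds with $\mathcal P$ in place of $\epsilon_0\mathcal P$.*

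*Proof.* Call a term *negligible* if its norm on $\Omega_i^-$ is at most $\Lambda n^{-1}|u|_m$. The von Bahr–Esseen inequality [17] states that martingale differences satisfy $\mathbb E|\sum Z_t|^p\le2\sum\mathbb E|Z_t|^p$ for $1\le p\le2$. Apply it over the executed steps and use Lemma C.2. Both
$$\xi^i(u)-\eta^i(Ku)\qquad\text{and}\qquad\phi^i(u)-\frac1{|I_i|}\sum_{t\in I_i}\Psi(\delta_{X_t'},\nu_t)(u)$$
then have norm at most
$$\frac{Cn}N\big(N\,\mathbb E\omega(|u|^p)\big)^{1/p}\le\Lambda n(H/N)^\gamma|u|_m,$$
so they are negligible. The same bound covers $\phi^i(u)-\eta^i(u)+\xi^i(u)$, which consists of two boundary terms. This proves the first identity. It also gives
$$\|(\xi^i-\pi)(f)1_{\Omega_i^-}\|\le(\mathcal V+\Lambda/n)|f|_\pi.\tag{12}$$
The error in (11) involves only $|u|1_{\mathcal W}$. Its norm is therefore at most $\Lambda n^{-1}(1+\mathcal V)|u|_m$.

Let $\mu'$ and $\pi'$ be the restrictions of $\mu$ and $\pi$ to $\mathcal W$. Symmetry gives $\Psi(\pi',\mu')=0$. By (10), $\Psi(\xi^i,\nu^i)(u)$ equals $\Psi(\xi^i,\mu')(u)+\Psi(\pi',\nu^i)(u)$ plus
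$$\int_0^{e^r}\left[(\xi^i-\pi)(\chi_s/w)\,\zeta^i(\chi_su)-(\xi^i-\pi)(\chi_su/w)\,\zeta^i(\chi_s)\right]ds.$$
The two factors not containing $u$ are bounded by $\Lambda$. By checks 3 and 4, their $L^{1/\gamma}(ds)$ norms are at most $\Lambda\epsilon_0$. Hölder's inequality, Fubini's theorem and (12) bound the norm of the integral on $\Omega_i$ by $\Lambda\epsilon_0(\mathcal P+\mathcal V+1/n)|u|_m$. Without check 4, only the factor $\epsilon_0$ multiplying $\mathcal P$ is lost.

We have $\alpha(x,y)\le\Lambda a(y)$ for $x\in\mathcal W$, and $\alpha(x,y)\le\Lambda b(x)$ for $y\in\mathcal W$. Removing the primes thus costs at most
$$\Lambda\,m(|u|1_{\mathcal W^c})+N^{-2}(\xi^i+\nu^i)(|u|).$$
This is negligible by Hölder's inequality and Lemma C.2.

Finally, $\Psi(\xi,\mu)(u)=\xi(b(P-I)u)$, where $P(x,y)=\mu(y)\alpha(x,y)/b(x)$ is an $m$-reversible Markov kernel. Hence $|b(P-I)u|_m\le2|u|_m$, and replacing $\xi^i$ by $\eta^iK$ is negligible. ∎

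### C.4 Proof of Proposition C.1

Let $m(g)=0$ and $u=g+\mathcal Jg$. By (4), $|u|_m\le C|g|_m$. By (3),
$$\Psi(\eta^iK,\mu)(u)+\Psi(\pi,\nu^i)(u)=\zeta^i(ag)-v^i(Kbg).$$
Lemma C.3 therefore gives $v^i(G^{-1}g)=\zeta^i(ag)-v^i((I-K)\mathcal Jg)+\rho$, where $\rho$ denotes a remainder.

First take $g=Gf$ with $\pi(f)=0$. Then take $g=(I-M)h=G(I-K)h$, and also apply the first identity of Lemma C.3 to $h$. We obtain
$$v^i(f)=\zeta^i(aGf)-v^i((I-K)\mathcal JGf)+\rho,\tag{13}$$
$$\zeta^{i+1}(h)=\zeta^i(R_{\lambda_i}h)+\lambda_i\left[v^i((I-K)\mathcal J(I-M)h)+\rho\right].\tag{14}$$
These remainders obey the bounds of Lemma C.3 with $|f|_\pi$ and $|h|_\mu$, respectively, in place of $|u|_m$. Also, $m(|Gf|)\le\pi(|f|)$ and $m(|(I-M)h|)\le2\mu(|h|)$. Centering a test function at most doubles its norms.

*Walker error.* On $\Omega_i^-$, equations (13) and (4) give
$$\mathcal V\le\Lambda(\mathcal P+1/n)+(Cd^{-1/2}+\Lambda\epsilon_0)\mathcal V.$$
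Thus $\mathcal V\le\Lambda(\mathcal P+1/n)$. On $\Omega_i$, each remainder now has norm at most $\varrho=\Lambda(1/n+\epsilon_0\mathcal P)$ times the norm of its test function.

*Accumulation over levels.* Let $W_l$ be the supremum of $\|v^i(f)1_{\Omega_i}\|$ over the blocks of level $l$ and over $|f|\le w+w^{-1}$. The initial pool error of a level equals $\sum_i\lambda_iv^i$ from the preceding level. We may therefore iterate (13) and (14) back to the independent samples of level zero.

During this iteration, the test function stays centered and its $L^1$ norm does not increase. By stability, its $|\cdot|$ norm grows by a factor of at most $A\Lambda$. The error of the independent samples on a function $h$ has norm at most $C|h|_{\pi_0}/n$. By (4), both $\|v^i(f)1_{\Omega_i}\|$ and $\|\zeta^i(f)1_{\Omega_{i-1}}\|$ at level $l$ are therefore at most
$$Cd^{-1/2}\|f\|_{L^1(\kappa)}\sum_{k\le l}W_k+A\Lambda\varrho\,|f|_\kappa,\tag{15}$$
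where $\kappa=\pi$ in the first case and $\kappa=\mu$ in the second.

In particular, $W_l\le Cd^{-1/2}\sum_{k\le l}W_k+A\Lambda\varrho$. Since $L\le C\sqrt d$, Gronwall's inequality gives $W_l\le A\Lambda\varrho$. Returning to (15), we find $\mathcal P\le A\Lambda(1/n+\epsilon_0\mathcal P)$. For large $C_2$,
$$\mathcal P+\mathcal V\le A\Lambda/n.\tag{16}$$

*Removal of the stopping.* If check 2 fails, some executed $X_t'$ lies outside $\mathcal W^\circ$. By Lemma C.2, checks 1 and 2 stop the algorithm with probability at most $4L/N$. By (12), (16) and Markov's inequality, checks 3 and 4 stop it with probability at most
$$2Ln\left(A\Lambda n^{-1}\epsilon_0^{-1/\gamma}\right)^p.$$
Because $p>1$, this tends to zero when $C_3$ is large.

Finally, $e^{F-\hat F}=\prod_l\big(1+(\eta_{l-1}-\pi_{l-1})(w_l)\big)$ and $|w|_\mu\le C$. On the event of no stopping, (16) bounds the norm of
$$\sum_l|(\eta_{l-1}-\pi_{l-1})(w_l)|+|(\eta_L-\pi_L)(f)|$$
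by $A\Lambda/n=o(1/d)$ for $|f|\le1$. Markov's inequality completes the proof. ∎

## Appendix D. Freezing of a Small Population

Put $k=\lceil\log^3d\rceil$ and $\bar\Delta=\max_{l\le k}\Delta_l$.

**Proposition D.1.** *Assume (A1), (A2) and $\log N=O(\log^2d)$. Suppose that, for a fixed $\varepsilon\in(0,1)$ and with probability tending to one, every initial sample satisfies*
$$\bar\Delta\,(\pi_0(E)-E(x))\le(1-\varepsilon)\log d.$$
*Then SEMC is frozen.*

By Lemma A.1, with probability tending to one all initial energies lie within $O(\sqrt d\log d)$ of $\pi_0(E)$. If $N\le d^{2/5}$, every sample is at most $NL=O(d^{9/10})$ moves from an initial one, and the proposition follows. Assume from now on that $N>d^{2/5}$.

Call $S=-E$ the *score*. Regard the pool members and the initial walker of a level as $N+1$ *tokens*. Exchanges permute the tokens, and only the walker's token moves. Each recorded sample descends from the sample at which its token started. Displacements are measured in score.

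### D.1 Four Likely Events

Let $j_0=\lfloor d^{1-\varepsilon/2}\rfloor$. Let $b_t=\sum_y\nu_t(y)\alpha(X_t',y)$ be the conditional probability of an exchange at step $t$.

**Lemma D.2.** *With probability tending to one, the following hold at every level $l$.*

1. *No token is proposed more than $k$ times.*
2. *Over any run of consecutive rejected exchanges, $\sum b_t\le k$.*
3. *If $\eta_{l-1}(S\ge y)\ge d^{-1/5}$, then at least $(1-k^{-2})N\eta_{l-1}(S\ge y)$ of the steps $t<N$ propose a token that started in $\{S\ge y\}$.*
4. *If $l\le k$ and no token made more than $j_0$ moves in an earlier level, then no token is displaced by more than $\sqrt d/k$ during its first $j_0$ moves.*

*Proof.* For a given token, item 1 fails with probability at most $1/k!$. For a given starting time, item 2 fails with probability at most $e^{-k}$, because $e^{\sum b_t}1_{\text{all rejected}}$ is a supermartingale. In item 3, each step succeeds with conditional probability at least $\eta_{l-1}(S\ge y)-1/N$. Chernoff's bound gives a failure probability of at most $\exp(-cd^{1/5}/k^4)$, and there are at most $N$ distinct thresholds. Union bounds prove items 1–3.

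For item 4, attach two independent $K_l$-trajectories to each sample of level $l-1$. One drives its token, and the other drives its copy if it is chosen as the initial walker. Each position along a trajectory is recorded at most once, because a recorded token moves next.

Let $\mathcal G_l$ be the event that no token makes more than $j_0$ moves in any level up to $l$. Let $f_l$ be the density of $\mathbb E[\eta_l1_{\mathcal G_l}]$ with respect to $\pi_l$. Then $f_0=1$, and reversibility gives
$$f_l\le2\sum_{j=0}^{j_0}K_l^j(f_{l-1}/w_l).$$
With $q_l=4k/(k+l)$, Hölder's inequality and Lemma A.1 give
$$\|f_{l-1}/w_l\|_{L^{q_l}(\pi)}\le\|f_{l-1}\|_{L^{q_{l-1}}(\mu)}\,\|w_l^{1/q_l-1}\|_{L^{4k}(\mu)}\le e^{Ck}\|f_{l-1}\|_{L^{q_{l-1}}(\mu)}.$$
Hence $\|f_{l-1}/w_l\|_{L^2(\pi_l)}\le e^{Ck^2}$ for $l\le k$. By Cauchy–Schwarz and Lemma A.3, item 4 fails with probability at most
$$2Nk\,e^{Ck^2}\left(2j_0\,e^{-cd/(k^2j_0)}\right)^{1/2}\to0.\qquad∎$$

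### D.2 A Clustered Population Moves Slowly

Put $\kappa=d^{-1/10}$ and $r_1=\sqrt d\log d/(10C_0)$. Call level $l\ge1$ *clustered* if at least a fraction $\kappa$ of its samples lie within $r_1$ of its maximal score.

Call level zero clustered if at least half of its samples lie within
$$r_0=(1-\varepsilon)\log d/\bar\Delta+2\sqrt{C_0d}$$
of its maximal score. This has probability tending to one, by the hypothesis of Proposition D.1, Chebyshev's inequality and the law of large numbers.

Divide levels $1,\dots,L$ into consecutive *epochs* of $k$ levels, the last possibly shorter. The level just before an epoch is its *starting level*.

**Lemma D.3.** *Suppose that the events of Lemma D.2 hold and that an epoch has a clustered starting level. Then, in each level of the epoch, every token is displaced by at most $\sqrt d/k$. After the first epoch, the bound improves to $C_0d^{1/4}$. Moreover, for levels $l\le l'$ from the starting level to the end of the epoch,*
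$$\eta_l(S\ge y)\ge\kappa\quad\Longrightarrow\quad\eta_{l'}(S\ge y-\sqrt d)\ge\tfrac12\eta_l(S\ge y).\tag{17}$$

*Proof.* We use induction over the steps. Suppose that the displacement bound has held so far. The exchange rule always gives $S(X_{t+1})\ge S(Y_t)$. Item 3 therefore gives
$$\eta_l(S\ge y-\sqrt d/k)\ge(1-k^{-2})\,\eta_{l-1}(S\ge y)$$
for completed levels, provided $\eta_{l-1}(S\ge y)\ge d^{-1/5}$. This proves (17) for those levels.

Let $s$ be the maximal score of the starting level. The walker has score at most $s+\sqrt d$.

- In the first epoch, at least $1/8$ of the pool has score at least $s-r_0-2\sqrt d$. Hence $b_t\ge cd^{\varepsilon-1}$.
- In later epochs, at least $\kappa/4$ of the pool has score at least $s-r_1-2\sqrt d$. Hence $b_t\ge cd^{-1/5}$.

By items 1 and 2, while $b_t\ge\underline b$, a token makes at most $Ck^2/\underline b$ moves in a level, including the next move. This is less than $j_0$ in the first epoch and less than $d^{1/4}$ afterwards. Item 4 and (A1), respectively, show that the displacement bound persists. ∎

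### D.3 A Slowly Moving Population Clusters Again

**Lemma D.4.** *Consider an epoch that does not contain level $L$. The probability that the conclusions of Lemma D.3 hold for it, while its last level is not clustered, is at most $d^{-c\log d}$.*

*Proof.* On this event, let $s'$ be the maximal score of the last level. Take a sample attaining it, and let $y$ be the integer part of the score of its ancestor at the starting level. Then $|y-s'|\le\sqrt d+1$. There are $O(d)$ possible values of $y$, and we fix one.

Mark the samples of the starting level with $S\ge y$, together with all their descendants. Let $n_l$ be the number of marked samples at level $l$. By (17), $\eta_l(S\ge s'-r_1+\sqrt d)<2\kappa$ throughout. Consequently:

- (a) $1\le n_l\le2\kappa N$.
- (b) Marked tokens have $S\ge y-\sqrt d$, and unmarked tokens have $S\le y+\sqrt d$.
- (c) At most a fraction $3\kappa$ of the pool has $S\ge y-r_1/2$.

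While (b) and (c) hold, a proposed marked token replaces an unmarked walker with probability at least $e^{-2C_0}$. A marked walker is exchanged with probability at most
$$q=3\kappa+\exp\left(-\frac{r_1/2-\sqrt d}{C_0\sqrt d}\right),\qquad \kappa\le q\le d^{-c}.$$

Call level $l$ *stalled* if (b) and (c) hold during it and $1\le n_l<2n_{l-1}\le4\kappa N$. Given the past, we claim that a stall has probability at most $d^{-c}$. Put $j=n_{l-1}$, and stop counting at any violation of (b) or (c).

If $j\le q^{-1/2}$, the first marked walker must either be exchanged within $2j$ steps or arrive during the last $2j$ steps. This has probability at most $2jq+2j(j+1)/N$. Since $j^2\le d^{1/10}$ and $N>d^{2/5}$, the bound is at most $d^{-c}$.

If $j>q^{-1/2}$, a stall requires at least $N/2$ steps with an unmarked walker. Each admits a marked token with probability at least $e^{-2C_0}j/N$. Except with probability $e^{-cj}$, there are thus at least $cj$ entrances, and hence at least $cj-1$ exits. The expected number of exits in the first $2j$ steps with a marked walker is at most $2jq$. By Markov's inequality, a stall has probability at most $e^{-cj}+Cq\le d^{-c}$. This proves the claim.

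By (a), the count $n_l$ cannot double at $\lceil\log_2N\rceil$ consecutive levels. Each group of that many consecutive levels must therefore contain a stall. The epoch contains at least $c\log d$ disjoint groups. Successive conditioning and a union bound over $y$ give the bound
$$Cd\,(Cd^{-c}\log^2d)^{c\log d},$$
which has the required form. ∎

*Proof of Proposition D.1.* By Lemmas D.2–D.4 and a union bound over epochs, with probability tending to one every epoch has a clustered starting level. Along any line of descent, the total displacement is then at most $\sqrt d+C_0d^{1/4}L=O(d^{3/4})$. ∎

## Appendix E. Proofs of the Theorems

*Proof of Theorem 3.1.* By Lemma A.1, with probability tending to one every initial sample satisfies $|E-\pi_0(E)|\le C\sqrt{d\log(dN)}$. If $\log N\le c\log^2d$ with $c$ small, Proposition D.1 applies.

For the upper bound, use Lemma B.1 in Proposition C.1. The required inequality is $\log N\ge C(\log^2d+\sqrt{\log N})$. It holds whenever $\log N$ exceeds a sufficiently large multiple of $\log^2d$. ∎

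*Proof of Theorem 4.1.* Under the prior, $E$ has variance $\sigma_0^2=h^2d/4$. Hoeffding's inequality gives $\pi_0(\pi_0(E)-E>z\sigma_0)\le e^{-z^2/2}$. Also, $\bar\Delta\sigma_0\to\delta$, because $\beta_k\to0$. With probability tending to one, every initial sample therefore satisfies
$$\bar\Delta\,(\pi_0(E)-E)\le(\delta+o(1))\sqrt{2\log(dN)}.$$
If $N\le N_*^{1-\varepsilon}$, the right side is at most $(\sqrt{1-\varepsilon}+o(1))\log d$. Proposition D.1 shows that SEMC is frozen.

For the upper bound, project each state to its Hamming distance from the minimizer of $E$. The projected algorithm is SEMC on $\{0,\dots,d\}$, with the same $\hat F$. It inherits (A1)–(A3) with $D=0$. Each $\pi_l$ is binomial, with parameter bounded away from zero and one.

Fix $p>1$ with $p^4<1+\varepsilon$. If $l<L$ and $|\log w_l(y)|\le p^2\log d$, then $y$ lies within $(p^2/\delta+o(1))\log d$ standard deviations of the mean of $\pi_{l-1}$. Stirling's formula gives, uniformly in such $l$ and $y$,
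$$\pi_{l-1}(y)\ge cd^{-1/2}\exp\left(-\frac{p^4+o(1)}{2\delta^2}\log^2d\right).$$
By Lemma B.2, the ladder is $(p,d^C,H)$-stable with $H=N_*^{p^4+o(1)}$. Proposition C.1 requires
$$\log N\ge(p^4+o(1))\log N_*+C\left(\log d+\sqrt{\log N}\right).$$
This holds for all $N\ge N_*^{1+\varepsilon}$ when $d$ is large. ∎

## References

1. T. Nabika, K. Nagata, S. Katakami, M. Mizumaki and M. Okada. Sequential exchange Monte Carlo: a sampling method for Bayesian data analysis without parameter tuning. arXiv:2502.17858.
2. P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *J. R. Stat. Soc. B* 68 (2006).
3. H.-D. Dau and N. Chopin. Waste-free sequential Monte Carlo. *J. R. Stat. Soc. B* 84 (2022).
4. A. Beskos, D. Crisan and A. Jasra. On the stability of sequential Monte Carlo methods in high dimensions. *Ann. Appl. Probab.* 24 (2014).
5. J. Marion, J. Mathews and S. C. Schmidler. Finite-sample complexity of sequential Monte Carlo estimators. *Ann. Statist.* 51 (2023).
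6. Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.
7. S. C. Kou, Q. Zhou and W. H. Wong. Equi-energy sampler with applications in statistical inference and statistical mechanics. *Ann. Statist.* 34 (2006).
8. Y. F. Atchadé. A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. *Ann. Appl. Probab.* 20 (2010).
9. A. Finke, A. Doucet and A. M. Johansen. Limit theorems for sequential MCMC methods. *Adv. Appl. Probab.* 52 (2020).
10. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28 (2018).
11. É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Phys. Rev. E* 56 (1997).
12. Y. F. Atchadé, G. O. Roberts and J. S. Rosenthal. Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo. *Stat. Comput.* 21 (2011).
13. P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6 (1996).
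14. R. Peyre. A probabilistic approach to Carne's bound. *Potential Anal.* 29 (2008).
15. J. S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.* 6 (1996).
16. S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11 (2006).
17. B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36 (1965).
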